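# One mask entry separates $d$ from $d^{\mathrm{ie}}$ tasks in one-pass pretraining of query-normalized softmax attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention head can learn Gaussian single-index models in context from a number of examples that does not depend on the information exponent $\mathrm{ie}$ of the link. The known pretraining guarantee initializes the attention matrix at the identity and masks the query's attention to itself. We study pretraining from a Gaussian initialization by one-pass minibatch SGD on the squared loss, for polynomial links and feature vectors uniform on $\mathbb S^{d-1}$. For a single head with normalized queries and $\mathrm{ie}\ge2$, we prove that the optimal number of pretraining tasks is $\tilde\Theta(d^{\mathrm{ie}})$ with the mask and $\Theta(d)$ without it. The lower bound concerns exact stochastic gradients, and allows arbitrary adaptive step sizes, batch sizes, weight decay, temperatures, prompt lengths and readouts. Without the mask, one gradient step moves the attention matrix close to minus the identity, which enables feature extraction and makes the head mask itself. For the original unnormalized head, the unmasked complexity is also $\Theta(d)$. Its masked version needs $\tilde\Omega(d^{\mathrm{ie}/2+1})$ tasks if training keeps outputs small, the softmax unsaturated and prompts polynomially long.

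## 1 Introduction

Transformers can be pretrained to solve new regression problems from the examples in a prompt (Garg et al., 2022). Single-index targets $y\approx\sigma_*(\langle\beta,x\rangle)$, with a new direction $\beta\in\mathbb R^d$ in every prompt, are a standard nonlinear test case for such in-context learning (ICL). Nishikawa et al. (2025) proved that one softmax head followed by an MLP learns them. The softmax transforms the context labels nonlinearly. As a result, the required context length is governed by the generative exponent $\mathrm{ge}(\sigma_*)\le2$, and not by the possibly much larger information exponent $\mathrm{ie}(\sigma_*)$.

Their pretraining bound does not share this benefit. It uses $\tilde O(r^2d^{\mathrm{ie}(\sigma_*)+2})$ tasks when $\beta$ lies in an $r$-dimensional subspace, and they ask whether the information exponent can be removed.

**The Role of the Initialization.** Their attention matrix starts at a multiple of the identity. When $r=d$, this is already the matrix that the head needs, and we show that $O(1)$ tasks then suffice (Proposition 8). A randomly initialized head must instead discover that keys and queries should be compared in the same coordinates.

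**Q1:** *How many tasks does SGD need to acquire inference-time feature learning from a random initialization?*

Existing lower bounds do not answer this question.

- *Correlational statistical query (CSQ) bounds* (Damian et al., 2022) assume adversarial noise. They do not cover actual stochastic gradients.
- *Analyses of online SGD* (Ben Arous et al., 2021) concern a weight vector on the sphere, a fixed loss and small steps.
- *Bounds for unmodified SGD* (Barzilai & Shamir, 2026) assume a bounded gradient condition number and restricted step sizes. For general predictors they also need a narrow first layer, whereas the attention matrix is $d\times d$.

**The Role of the Mask.** Nishikawa et al. also forbid the query to attend to itself. That token carries no label, and at the identity its score would overwhelm the others. The mask therefore looks like a harmless convenience.

**Q2:** *Does masking the query's attention to itself change the cost of pretraining?*

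### 1.1 Our Contributions

**Theorem 1** (informal). *Let $\sigma_*$ be a polynomial with $\mathrm{ie}(\sigma_*)\ge2$, and let $\beta$ be uniform on $\mathbb S^{d-1}$. Pretrain one softmax head from a Gaussian initialization by one-pass minibatch SGD on the squared loss.*

*With normalized queries, the optimal number of tasks is $\tilde\Theta(d^{\mathrm{ie}(\sigma_*)})$ with the mask and $\Theta(d)$ without it.*

*With unnormalized queries, it is $\Theta(d)$ without the mask. With the mask it is $\tilde\Omega(d^{\mathrm{ie}(\sigma_*)/2+1})$ in the small-output, unsaturated regime of Assumption 6.*

Three points deserve emphasis.

- The masked head escapes the information exponent at inference time, but not during one-pass pretraining. For the normalized head, no prompt length, temperature, readout or step-size schedule changes this.
- Unmasking one entry closes a polynomial gap of arbitrarily large degree. One gradient step suffices, on prompts that contain one example each.
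- The trained heads predict from $\tilde O(d^{\mathrm{ge}(\sigma_*)})$ examples, compared with $\tilde O(d^{3\mathrm{ge}(\sigma_*)/2})$ in Nishikawa et al. (2025) at $r=d$.

The lower bound follows the image of one independent test vector under the attention matrix. A scale-free potential controls this random walk, so no assumption on the rank of the matrix or the size of the steps is needed.

### 1.2 Related Work

**In-context Learning of Single-index Models.** Oko et al. (2024) and Nishikawa et al. (2025) give pretraining bounds that depend on the information exponent. Oh et al. (2025) remove this dependence for Mamba, using a diagonal parameterization that aligns keys and queries by design. Gu et al. (2026) study linear attention with $\mathrm{ie}=1$ on the scale of $d^2$ prompts. Our inference-time analysis refines the exponential-transformation argument of Nishikawa et al.

**Symmetry and Initialization.** Symmetry of the initialization is a classical source of hardness (Ng, 2004; Abbe & Boix-Adserà, 2022). Identity-like key–query matrices were proposed by Trockman & Kolter (2023) and Boix-Adserà et al. (2024). Closest to us, Xu et al. (2026) study teacher–student attention models. They show that directly training an attention matrix can stall on the scale of $d^2\log d$ samples, while factorized parameterizations can escape on that scale. They also observe that the trace of an untied attention matrix evolves on a fast timescale. We keep the parameterization fixed, change only the mask, and determine the task exponent in both cases for the normalized head.

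**Limits of SGD.** Viewing SGD as a nearly isotropic random walk follows Barzilai & Shamir (2026). Joshi et al. (2025) showed how discarding the input norm weakens the low-degree harmonics of a Gaussian single-index model; the same effect determines our exponent. Reusing samples can beat the information exponent (Dandi et al., 2024; Lee et al., 2024). This is the route suggested by Nishikawa et al., and our masked lower bounds do not exclude it.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathrm{He}_i$ for the probabilist's Hermite polynomials. The variable $U_n$ is one coordinate of a uniform point of $\mathbb S^{n-1}$, and $R_n$ is an independent $\chi_n$ variable.

Asymptotics are as $d\to\infty$, and constants may depend on the link and the noise level. Tildes hide powers of $\log d$. "With high probability" (w.h.p.) means with probability at least $1-d^{-C}$ for any prescribed constant $C$.

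**Definition 2.** *For $z\sim\mathcal N(0,1)$, the information exponent is $\mathrm{ie}(\sigma_*)=\min\{i\ge1:\mathbb E[\sigma_*(z)\mathrm{He}_i(z)]\ne0\}$. The generative exponent $\mathrm{ge}(\sigma_*)$ is the least information exponent of a square-integrable function of $\sigma_*(z)$ (Damian et al., 2024). We abbreviate $k=\mathrm{ie}(\sigma_*)$ and $p=\mathrm{ge}(\sigma_*)$.*

**Lemma 3** (Lee et al., 2024, Proposition 6). *For a nonconstant polynomial, $p=2$ if $\sigma_*$ is even and $p=1$ otherwise. Moreover, $\mathbb E[\sigma_*(z)^j\mathrm{He}_p(z)]\neq0$ for some integer $j\ge1$.*

## 3 Problem Setting

### 3.1 Task Setup

We use the task distribution of Nishikawa et al. (2025) with $r=d$.

**Assumption 4.** *The link $\sigma_*$ is a fixed polynomial with Gaussian mean $0$ and variance $1$, and $\tau\ge0$ is fixed. A task independently draws $\beta\sim\mathrm{Unif}(\mathbb S^{d-1})$ and $x_1,\dots,x_N,x\sim\mathcal N(0,I_d)$. The labels are $y_i=\sigma_*(\langle\beta,x_i\rangle)+\zeta_i$ and $y=\sigma_*(\langle\beta,x\rangle)+\zeta$, with independent noise uniform on $\{\pm\tau\}$.*

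### 3.2 Student Model and Pretraining Algorithm

**Student Model.** The query token is $(x_{N+1},y_{N+1})=(x,1)$. A *masked* head attends to $J=\{1,\dots,N\}$, and an *unmasked* head to $J=\{1,\dots,N+1\}$. Given the attention matrix $\Gamma\in\mathbb R^{d\times d}$, set
$$q=\Gamma x/\sqrt d\quad(\textit{plain}\text{ head}),\qquad q=\Gamma x/\|\Gamma x\|\quad(\textit{normalized}\text{ head}).$$
With inverse temperatures $\lambda,\gamma\in\mathbb R$ and a readout $\psi:\mathbb R\to\mathbb R$, the prediction is
$$f=\psi(g),\qquad g=\sum_{i\in J}\pi_iy_i,\qquad \pi_i=\frac{e^{\lambda y_i+\gamma\langle x_i,q\rangle}}{\sum_{l\in J}e^{\lambda y_l+\gamma\langle x_l,q\rangle}}.$$
The model of Nishikawa et al. is the plain masked head with $\lambda=\gamma$ and a ReLU network $\psi$. Their initialization is $\Gamma=I_d$ in our scaling.

Let $h=\sum_{i\in J}\pi_i(y_i-g)x_i$. Then
$$\nabla_\Gamma g=\frac{\gamma\,hx^\top}{\sqrt d}\quad\text{(plain)},\qquad \nabla_\Gamma g=\frac{\gamma\,(I-qq^\top)hx^\top}{\|\Gamma x\|}\quad\text{(normalized)}.\tag{3.1}$$
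If $\Gamma x=0$, the normalized head uses $q=0$ and a zero gradient.

The excess risk is $\mathcal R=\mathbb E(f-\sigma_*(\langle\beta,x\rangle))^2$, so the zero predictor has risk $1$. Let $\mathcal R^*(\Gamma)$ be the infimum of $\mathcal R$ over all $N,\lambda,\gamma$ and measurable $\psi$.

**Pretraining Algorithm.**

> **Algorithm 1** (one-pass SGD with an adaptive schedule)
>
> Draw $\Gamma_0$ with i.i.d. $\mathcal N(0,1/d)$ entries. For $t=0,1,\dots$:
>
> 1. Choose integers $B_t,N_t\ge1$, reals $\lambda_t,\gamma_t,a_t,\eta_t$, and a readout $\psi_t$ with a finite version $\psi_t'$ of its derivative. These may be arbitrary measurable functions of $\Gamma_0$ and all earlier tasks.
> 2. Draw $B_t$ fresh tasks with context length $N_t$, and set
> $$\Gamma_{t+1}=a_t\Gamma_t+\frac{\eta_t}{B_t}\sum_{\text{batch}}(y-\psi_t(g))\,\psi_t'(g)\,\nabla_\Gamma g\big|_{\Gamma=\Gamma_t}.$$
>
> The run uses at most $T$ tasks if $\sum_tB_t\le T$.

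**Remark 5.** *Algorithm 1 includes simultaneous SGD on $\Gamma$, the temperatures and an MLP of any size. It includes fitting the readout by any method between steps. Weight decay is encoded by $a_t$. It excludes computing two updates of $\Gamma$ from the same task, as well as momentum and preconditioning on $\Gamma$.*

The next assumption is used only in the lower bound for the plain masked head.

**Assumption 6.** *For a constant $C_0$, every step with $\eta_t\neq0$ satisfies $N_t\le d^{C_0}$ and*
$$|\psi_t(g)|\le d^{-k/4}(1+|g|)\ \text{ for all }g,\qquad|\lambda_t|\le(\log d)^{-\deg(\sigma_*)/2},\qquad|\gamma_t|\,\|\Gamma_t\|_F\le\frac{\sqrt d}{\log d}.$$

The output scale, temperature and prompt length in Stage I of Nishikawa et al. satisfy these conditions. Their update is one step with $a_0=0$.

## 4 Main Result: The Mask Determines the Pretraining Exponent

### 4.1 Main Theorem

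**Theorem 1.** *Suppose Assumption 4 holds, and fix $\varepsilon\in(0,1)$. There is a constant $C$ such that the following hold for Algorithm 1 as $d\to\infty$.*

1. *(Masked, lower bound.) Consider any run of either*
   - *(a) the normalized masked head, using at most $d^{k}/\log^Cd$ tasks; or*
   - *(b) the plain masked head under Assumption 6, using at most $d^{k/2+1}/\log^Cd$ tasks.*

   *With probability $1-o(1)$, every iterate satisfies $\mathcal R^*(\Gamma_t)\ge1-o(1)$.*

2. *(Masked, upper bound.) If $k\ge2$, some run of the normalized masked head uses at most $d^k\log^Cd$ tasks of polynomial length and achieves $\mathcal R\le\varepsilon$ with probability at least $0.99$.*

3. *(Unmasked.) For either unmasked head, some run uses at most $Cd$ tasks and achieves $\mathcal R\le\varepsilon$ with probability at least $0.99$. It takes one gradient step with $N_0=1$, and then fits the readout on $O(1)$ tasks. Conversely, for any run using $o(d)$ tasks, with probability $1-o(1)$ every iterate satisfies $\mathcal R^*(\Gamma_t)\ge1-o(1)$.*

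*In both upper bounds, the final readout is a ReLU network of constant width. It is fitted and tested at context length $\tilde O(d^{p})$.*

### 4.2 Implications of the Main Theorem

**(i) Context labels and query labels play different roles.** The softmax transforms the context labels, but the gradient is affine in the query label. With the mask, the query label is the only link between the coordinates of the query and those of the context. For $\sigma_*\propto\mathrm{He}_k$ with odd $k\ge3$, the normalized masked head needs only $\tilde O(d)$ examples at test time, yet $\tilde\Theta(d^k)$ tasks to pretrain.

**(ii) An unlabeled token supplies the alignment.** The query is the one token that acts as both key and query. Its contribution to the gradient is proportional to $xx^\top$, and $O(d)$ such terms average to approximately the identity.

**(iii) The mask is learned.** The step in Part 3 gives $\Gamma\approx-I_d$. The self-score then becomes very negative, which removes the problem that the mask was introduced to solve.

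**Remark 7.** *For the plain head, Parts 1(b) and 3 are not a like-for-like separation, because the unmasked step uses outputs of order one. Part 1(b) shows instead that the identity initialization cannot be dropped cheaply in the regime of Nishikawa et al., however many steps are taken. The schedule in Part 2 uses knowledge of $\sigma_*$ and $\operatorname{tr}\Gamma_t$; its purpose is to show that Part 1(a) is sharp.*

### 4.3 Comparison Against Prior Work

| | Model | Initialization | Pretraining tasks | Test context |
|---|---|---|---|---|
| Nishikawa et al. (2025) | plain, masked | identity | $\tilde O(d^{k+4})$ | $\tilde O(d^{3p/2})$ |
| Oh et al. (2025) | Mamba | diagonal | $\tilde O(d^{3p+6})$ | $\tilde O(d^{3p})$ |
| Proposition 8 | either head, masked | identity | $O(1)$ | $\tilde O(d^p)$ |
| Parts 1(a), 2 | normalized, masked, $k\ge2$ | Gaussian | $\tilde\Theta(d^k)$ | $\tilde O(d^p)$ |
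| Part 1(b) | plain, masked, Assumption 6 | Gaussian | $\tilde\Omega(d^{k/2+1})$ | any |
| Part 3 | either head, unmasked | Gaussian | $\Theta(d)$ | $\tilde O(d^p)$ |

*Table 4.1. Complexities at $r=d$. The two earlier works measure absolute error and also treat $r<d$, which we do not.*

## 5 Proof Overview

The relevant quantity is the *alignment* $m(\Gamma,x)=\langle x,\Gamma x\rangle/(\|x\|\|\Gamma x\|)$, set to $0$ if $\Gamma x=0$. If it is small for most queries, no readout can predict the label (Lemma 9).

### 5.1 Masked SGD as a Random Walk

Take a uniform unit vector $v$ independent of training, and follow $w=\Gamma v$. Rotating a context about its vector $q$ leaves the attention weights unchanged. Hence, for the normalized head, each task adds to $w$ a multiple of $(y-f)\omega$, with $\omega$ uniform on the unit sphere of $q^\perp$.

The multiplier absorbs all hyperparameters, and we condition on it. While the alignment is $\tilde O(d^{-1/2})$, the mean of the step is only a $\tilde O(d^{-k/2})$ fraction of its length. Such a walk needs about $d^k$ steps to align with $v$, whatever the step lengths. Finally, the direction of a fresh query is distributed like $v$, which closes the induction.

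### 5.2 Gradient Descent on the Attention Matrix

With the mask, we choose a readout that isolates a harmonic of degree at most three. Batches of $\tilde O(d^k)$ tasks then increase $|\operatorname{tr}\Gamma|$ geometrically. Without the mask, the gradient on a one-example prompt is essentially a scalar multiple of $(x-x_1)x^\top$, whose mean is already proportional to $I_d$.

### 5.3 Fitting the MLP Layer

Once $\Gamma\approx\pm I_d$, the attention output is approximately affine in $\langle\beta,x\rangle^p$. What remains is a one-dimensional regression.

**Proposition 8.** *For each $\varepsilon>0$ there are constants $\varepsilon_1,C>0$ with the following property, for either head and large $d$. Suppose $\|\Gamma+I\|_F\le\varepsilon_1\sqrt d$, or the head is masked and $\|\Gamma-I\|_F\le\varepsilon_1\sqrt d$. Take $\lambda=\gamma=(\log d)^{-\deg(\sigma_*)}$ and $N=\lceil d^p\log^Cd\rceil$. Then least squares on $O(1)$ tasks gives a constant-width ReLU readout with $\mathcal R\le\varepsilon$, with probability at least $0.996$.*

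## 6 Conclusion and Future Direction

For a randomly initialized, query-normalized head and $\mathrm{ie}\ge2$, masking the query's attention to itself raises the cost of one-pass pretraining from $\Theta(d)$ to $\tilde\Theta(d^{\mathrm{ie}})$ tasks.

Several cases remain open. For the plain head with large outputs, the gradient has a label-free drift that changes the singular values of $\Gamma$, and our potential does not control it. Similar drifts arise with several heads or with $r<d$. It would also be useful to determine how much of the gap is recovered by reusing tasks.

## A Preliminaries on a Single Task

### A.1 Rotating the Context

Fix $\Gamma$ and the hyperparameters. Write $x=R\hat x$ with $\|\hat x\|=1$, and let $\hat q=\Gamma\hat x/\|\Gamma\hat x\|$. If $\Gamma\hat x=0$, let $\hat q$ be a unit vector orthogonal to $\hat x$, chosen as a function of $\hat x$. With $m=m(\Gamma,x)$, write
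$$\hat x=m\hat q+\sqrt{1-m^2}\,e,\qquad e\perp\hat q,\quad\|e\|=1.$$

Generate the task as follows. Draw an independent copy of $(\beta,(x_i,y_i)_{i\le N})$. Then apply to $\beta$ and all the $x_i$ a Haar orthogonal map that fixes $\hat q$. This preserves the law of the task, and the map changes neither the context labels nor the scores.

Let $\mathcal G$ be the $\sigma$-field generated by $\hat x$ and the unrotated copy. Include $R$ in $\mathcal G$ unless the head is normalized and masked. In every case, $g$ and $\theta=\langle\beta,\hat q\rangle$ are $\mathcal G$-measurable, and $\theta$ is distributed as $U_d$.

Given $\mathcal G$, we have $\beta=\theta\hat q+\sqrt{1-\theta^2}\,\omega'$ with $\omega'$ uniform on the unit sphere of $\hat q^\perp$. Therefore
$$z:=\langle\beta,x\rangle=R(\theta m+\nu U),\qquad\nu=\sqrt{(1-\theta^2)(1-m^2)},\qquad U=\langle\omega',e\rangle\sim U_{d-1}.\tag{A.1}$$

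For a masked head, $h$ rotates with the context. So
$$h=\|h\|\big(b\hat q+\sqrt{1-b^2}\,\omega\big),$$
where $\omega$ is conditionally uniform on the same sphere, and $\|h\|$, $b$ and $\langle\omega,\omega'\rangle$ are $\mathcal G$-measurable. In degenerate cases take $\omega=\omega'$, and take $b=0$ if $h=0$.

By symmetry, $\mathbb E[\omega\mid\mathcal G,\omega']=\langle\omega,\omega'\rangle\omega'$ and $\mathbb E[\omega'\mid\mathcal G,U]=Ue$. Since $f$ is $\mathcal G$-measurable,
$$\mathbb E[(y-f)\,\omega\mid\mathcal G]=\langle\omega,\omega'\rangle\;\mathbb E[\sigma_*(z)U\mid\mathcal G]\;e.\tag{A.2}$$

**Lemma 9.** *For any of the four heads, if $m(\Gamma,x)\to0$ in probability over $x$, then $\mathcal R^*(\Gamma)\ge1-o(1)$.*

*Proof.* In probability, $R/\sqrt d\to1$, $\nu\to1$ and $R\theta m\to0$. By (A.1), the moments of $z$ given $(\mathcal G,R)$ converge in probability to those of $\mathcal N(0,1)$. Hence $\mathcal R\ge\mathbb E\operatorname{Var}(\sigma_*(z)\mid\mathcal G,R)\ge1-o(1)$. This bound does not depend on $N,\lambda,\gamma$ or $\psi$. ∎

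### A.2 The Signal in the Query Label

**Lemma 10.** *Let $z$ be given by (A.1), with fixed $\theta=\tilde O(d^{-1/2})$ and fixed $m$.*

*(a) If $R\sim\chi_d$ is independent of $U$ and $m=\tilde O(d^{-1/2})$, then $\mathbb E[\sigma_*(z)U]=\tilde O(d^{-k/2})$.*

*(b) If $R$ is fixed, $R^2/d=1+\tilde O(d^{-1/2})$ and $m=O(d^{-1/4})$, then*
$$\mathbb E\,\sigma_*(z)=\tilde O(d^{-k/4}),\qquad\mathbb E[\sigma_*(z)U]=\tilde O(d^{-(k+1)/4}).$$

*In both cases, for large $d$ and every real $f$, we have $\mathbb E(y-f)^2\ge1/2$ and $\mathbb E(y-f)^4\le C_4(\mathbb E(y-f)^2)^2$ for a constant $C_4$.*

*Proof.* The moments of $z$ converge uniformly to Gaussian moments. So $\operatorname{Var}y\ge1/2$ and the centered fourth moment of $y$ is bounded, which gives the last claim.

Integration by parts gives $\mathbb E[U_nF(U_n)]=n^{-1}\mathbb EF'(U_{n+2})$. Hence
$$\mathbb E[\sigma_*(z)U]=\frac{\nu}{d-1}\,\mathbb E\big[R\,\sigma_*'\big(R(\theta m+\nu U_{d+1})\big)\big].\tag{A.3}$$
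The polynomial $\sigma_*'$ is a combination of the $\mathrm{He}_n$ with $n\ge k-1$. We will use the identity
$$\mathrm{He}_n(u+r)=\sum_{i=0}^n\binom ni\mathrm{He}_i(u)\,r^{n-i}.\tag{A.4}$$

(a) Weighting the $\chi_d$ law by $R$ gives the $\chi_{d+1}$ law. Thus (A.3) equals
$$\frac{\nu\,\mathbb ER}{d-1}\,\mathbb E\,\sigma_*'(\theta m\|Z\|+\nu Z_1),\qquad Z\sim\mathcal N(0,I_{d+1}).$$
Condition on $S^2=\|Z\|^2-Z_1^2$. Values of $S$ outside $[\sqrt d/2,2\sqrt d]$ contribute $e^{-\Omega(d)}$. For the other values, the argument of $\sigma_*'$ is $Z_1+r(Z_1)$, where
$$r(u)=\theta m\sqrt{S^2+u^2}-(1-\nu)u.$$
Both $\theta m$ and $1-\nu$ are $\tilde O(1/d)$. For $i\ge1$, the $i$-th derivative of $\sqrt{S^2+u^2}$ is $O(S^{1-i})$. So $|r^{(i)}(u)|\le\tilde O(d^{-(i+1)/2})(1+|u|)$ for each $i\ge0$. By (A.4) and Gaussian integration by parts,
$$\mathbb E\,\mathrm{He}_n(Z_1+r(Z_1))=\sum_{i=0}^n\binom ni\mathbb E\,(r^{n-i})^{(i)}(Z_1)=\tilde O(d^{-n/2}),$$
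since each term is a product of $n-i$ factors that carry $i$ derivatives in total. The prefactor is $O(d^{-1/2})$ and $n\ge k-1$, which proves (a).

(b) Let $X=\varrho U_n$, with $\varrho=R\nu$ and $n=d\pm1$. Then $\varrho^2-n=\tilde O(\sqrt d)$. Integration by parts gives $(n-1)\mathbb E[XF(X)]=\mathbb E[(\varrho^2-X^2)F'(X)]$. Taking $F=\mathrm{He}_i$ shows that $\mu_i=\mathbb E\,\mathrm{He}_i(X)$ satisfies
$$(n-1+i)\mu_{i+1}=i(\varrho^2-n-2i+2)\mu_{i-1}-i(i-1)(i-2)\mu_{i-3}.$$
By induction, $\mu_i=\tilde O(d^{-i/4})$. Since $R\theta m=\tilde O(d^{-1/4})$, (A.4) gives $\mathbb E\,\mathrm{He}_i(X+R\theta m)=\tilde O(d^{-i/4})$. Apply this to $\sigma_*$ with $n=d-1$, and to (A.3) with $n=d+1$. ∎

### A.3 The Radial Component of the Gradient

**Lemma 11.** *For the plain masked head under Assumption 6, w.h.p. $|g|\le\log^{\deg(\sigma_*)}d$ and $b=\tilde O(d^{-1/2})$.*

*Proof.* W.h.p. all labels are $O((\log d)^{\deg(\sigma_*)/2})$, which bounds $g$. Also w.h.p. $|\gamma|\|q\|=O((\log d)^{-1/2})$ and $\theta=\tilde O(d^{-1/2})$. Condition on such $x$ and $\beta$.

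Write $\hat q=\theta\beta+\sqrt{1-\theta^2}\,\beta'$ for a unit vector $\beta'\perp\beta$. Put $x_i'=\langle x_i,\beta'\rangle$ and $\alpha_i=\pi_i(y_i-g)$. The vector $\alpha$ is independent of the components of the $x_i$ orthogonal to $\beta$ and $\beta'$. Hence $\|h\|\ge\|\alpha\|\sqrt d/2$ w.h.p. Moreover,
$$|\langle h,\hat q\rangle|\le|\theta|\|h\|+\Big|\sum_i\alpha_ix_i'\Big|.$$
It remains to show $|\sum_i\alpha_ix_i'|=\tilde O(\|\alpha\|)$. For $N\le\log^2d$, this follows from Cauchy–Schwarz.

Let $N>\log^2d$. W.h.p. all scores are $O(1)$, so $\pi_i\asymp1/N$. Also, w.h.p. two fixed separated intervals each contain a constant fraction of the labels. Hence $\|\alpha\|=\Omega(N^{-1/2})$.

Write $\pi_i=A_ie^{sx_i'}/Z$. Here $s=O((\log d)^{-1/2})$, the $(A_i,y_i)$ are independent of the $x_i'$, and w.h.p. $A_i=O(1)$ and $Z\asymp N$. Since $\sum_i\alpha_i=0$,
$$\sum_i\alpha_ix_i'=\frac1Z\Big(\sum_iA_iy_iV_i-g\sum_iA_iV_i\Big),\qquad V_i=(x_i'-s)e^{sx_i'}.$$
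The $V_i$ are i.i.d. and centered. Truncating at $|x_i'|\le C\sqrt{\log d}$, for large $C$, makes them $\tilde O(1)$ and moves their mean by at most $1/N$. Conditionally on the $(A_i,y_i)$, Hoeffding's inequality bounds both sums by $\tilde O(\sqrt N)$. So the left side is $\tilde O(N^{-1/2})$. ∎

## B Lower Bound for the Masked Head

Fix a unit vector $v$ and an integer $j\ge1$. Define the potential $\Phi(w)=(\langle w,v\rangle/\|w\|)^{2j}$, with $\Phi(0)=0$.

**Lemma 12.** *For each $C_4$ there is $C_1$ such that the following holds whenever $C_1j\kappa\le m_0\le1/C_1$, where $\kappa>0$. Fix $w\in\mathbb R^d$ and $\delta>0$. Let $\xi$ be a random scalar and $u$ a random unit vector, possibly dependent, with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le C_4$. Assume that*

1. *the event $\mathcal E=\{|\langle u,v\rangle|\le\kappa,\ |\langle u,w\rangle|\le\kappa\|w\|\}$ fails with probability at most $\min\{m_0^{2j},\delta^2m_0^2\}$;*
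2. *$|\langle\mathbb E[\xi u],v\rangle|\le\delta m_0$ and $|\langle\mathbb E[\xi u],w\rangle|\le\delta\|w\|$.*

*Then, for every $c\in\mathbb R$,*
$$\mathbb E\,\Phi(w+c\,\xi u)\le(1+C_1j^2\delta^2)\,\Phi(w)+2(2m_0)^{2j}.$$

*Proof.* Put $\Delta=c\,\xi u$. Since $\Phi\le1$, the event $\mathcal E^c$ contributes at most $m_0^{2j}$.

First suppose $|\langle w,v\rangle|\le m_0\|w\|$. On $\mathcal E$,
$$|\langle w+\Delta,v\rangle|\le m_0(\|w\|+\|\Delta\|),\qquad\|w+\Delta\|^2\ge(1-\kappa)(\|w\|^2+\|\Delta\|^2).$$
So $\Phi(w+\Delta)\le(2m_0)^{2j}$ on $\mathcal E$, and the claim follows.

Otherwise, rescale so that $\|w\|=1$. Set
$$L=\|\Delta\|,\qquad A=\frac{\langle\Delta,v\rangle}{\langle w,v\rangle},\qquad Z=\langle\Delta,w\rangle,\qquad X=2j(A-Z).$$
Always $|X|\le4jL/m_0$. On $\mathcal E$ we have $|A|,|Z|\le L/C_1$ and $|X|\le\vartheta L$, where $\vartheta=4/C_1$. Take $C_1\ge40$. We claim that on $\mathcal E$,
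$$\frac{\Phi(w+\Delta)}{\Phi(w)}=\Big(\frac{(1+A)^2}{1+2Z+L^2}\Big)^j\le1+X\,\mathbb I(L\le1)-\frac18\min\{L^2,1\}.\tag{B.1}$$

If $L>1$, the base is at most $(1+L/40)^2/(1-L/20+L^2)\le7/8$.

If $L\le1$, then
$$\log(1+2Z+L^2)=\log(1+2Z)+\log\Big(1+\frac{L^2}{1+2Z}\Big)\ge2Z-4Z^2+\frac{L^2}3\ge2Z+\frac{L^2}4.$$
So the ratio is at most $e^Y$, where $Y=X-L^2/4$. Since $|Y|\le0.35L$, we get $e^Y\le1+Y+Y^2\le1+X-L^2/8$. This proves (B.1).

By the Paley–Zygmund inequality, $\mathbb P(\xi^2\ge1/2)\ge1/(4C_4)$. For large $C_1$ it follows that
$$\mathbb E[\min\{L^2,1\};\mathcal E]\ge c_0\min\{c^2,1\},\qquad c_0=1/(16C_4).$$
Increase $C_1$ so that $\vartheta\le c_0/16$.

If $|c|>1$, integrating (B.1) over $\mathcal E$ gives at most $1+\vartheta-c_0/8\le1$.

If $|c|\le1$, then
$$\big|\mathbb E[X;\mathcal E,L\le1]\big|\le|\mathbb EX|+\mathbb E[|X|;\mathcal E^c]+\vartheta\,\mathbb EL^2\le4j\delta|c|+4j\delta|c|+\vartheta c^2.$$
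The first term uses condition 2. The second uses condition 1 and Cauchy–Schwarz. So integrating (B.1) over $\mathcal E$ gives at most
$$1+8j\delta|c|-c_0c^2/16\le1+256j^2\delta^2/c_0.\qquad∎$$

**Proof of Part 1 of Theorem 1.** Let $T\le d^{k+1}$ be the task budget. Pad the run with zero steps so that it uses exactly $T$ tasks. Steps with $\eta_t=0$ may be assumed to satisfy Assumption 6.

*Parameters.* Put $j=\lceil3(k+1)\log d\rceil$ and $\kappa=d^{-1/2}\log^Ad$. Here $A\ge2$ is large enough that Lemma 11 gives $|b|\le\kappa/2$. Set

- $m_0=\kappa\log^2d$ and $\delta=d^{-k/2}\log^{A'}d$ in case (a);
- $m_0=d^{-1/4}$ and $\delta=d^{-1/2-k/4}\log^{A'}d$ in case (b),

for a large constant $A'$. If $C$ is large, then $Tj^2\delta^2\le1$.

A coordinate of a uniform unit vector in dimension at least $d-1$ exceeds $\kappa/2$ in absolute value with probability $e^{-\Omega(\log^4d)}$. This is far smaller than $\min\{m_0^{2j},\delta^2m_0^2\}=e^{-O(\log^2d)}$.

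*The walk.* Number the tasks $s=1,\dots,T$. Apply their rank-one updates one at a time, multiplying by $a_t$ just before the first update of batch $t$. Let $\Gamma^{(s)}$ be the matrix after $s$ tasks. Every iterate is some $\Gamma^{(s)}$, and the gradient of task $s$ is evaluated at some $\Gamma^{(s')}$ with $s'<s$.

Let $v$ be uniform on the sphere and independent of the entire run, and put $w_s=\Gamma^{(s)}v$. Let $w$ be the vector to which the update of task $s$ is added. It is $w_{s-1}$ or $a_tw_{s-1}$, so $\Phi(w)\le\Phi(w_{s-1})$.

Let $\mathcal G_s$ be generated by $v$, $\Gamma_0$, the earlier tasks, and the field $\mathcal G$ of task $s$. By (3.1),
$$w_s=w+c\,\xi u,\qquad\xi=\frac{y-f}{\mathbb E[(y-f)^2\mid\mathcal G_s]^{1/2}},$$
where $c$ and $w$ are $\mathcal G_s$-measurable. In case (a), $u=\omega$, and $R$ cancels from the gradient. In case (b), $u=b\hat q+\sqrt{1-b^2}\,\omega$.

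*Good events.* Let $\mathcal A_s$ be the event that task $s$ has $|m|\le4m_0$ and $|\theta|\le\kappa$. In case (b), require also $|R^2/d-1|\le\kappa$, $|b|\le\kappa/2$ and $|g|\le\log^{\deg(\sigma_*)}d$. This event does not involve $v$. Its conditions other than the one on $m$ fail with total probability at most $d^{-k-2}$.

Let $\mathcal B_s$ be the event that $|\langle\hat x,v\rangle|\le\kappa$, $|\langle\hat q,v\rangle|\le\kappa$ and $|\langle\hat x,w\rangle|\le\kappa\|w\|$. Since $v$ is independent of $(\hat x,\hat q)$ and $\hat x$ is independent of $w$, we have $\mathbb P(\mathcal B_s^c)\le m_0^{2j}$.

Both events belong to $\mathcal G_s$. On their intersection, condition 1 of Lemma 12 holds conditionally, because $\omega$ is uniform. Lemma 10 bounds the fourth moment of $\xi$. Moreover,
$$|\langle e,v\rangle|\le2\kappa,\qquad|\langle e,w\rangle|\le6m_0\|w\|.$$
By (A.2), Lemma 10 and, in case (b), the bound $f=\tilde O(d^{-k/4})$,
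$$\mathbb E[\xi u\mid\mathcal G_s]=\begin{cases}\tilde O(d^{-k/2})\,e&\text{in case (a)},\\ \tilde O(d^{-1/2-k/4})\,\hat q+\tilde O(d^{-1/4-k/4})\,e&\text{in case (b)}.\end{cases}$$
Taking inner products with $v$ and $w$ verifies condition 2 when $A'$ is large.

*Induction.* Let $I_s$ be the indicator of $\mathcal A_1\cap\dots\cap\mathcal A_s$, with $I_0=1$. Lemma 12 gives
$$\mathbb E[\Phi(w_s)I_s]\le(1+C_1j^2\delta^2)\,\mathbb E[\Phi(w_{s-1})I_{s-1}]+3(2m_0)^{2j}.$$
Given $v$, the direction of $w_0$ is uniform, so $\mathbb E\Phi(w_0)\le(2m_0)^{2j}$. Therefore $\mathbb E[\Phi(w_s)I_s]=O(T)(2m_0)^{2j}$ for all $s\le T$.

Define $P(\Gamma)=\mathbb P_x(|m(\Gamma,x)|>4m_0)$. The vector $v$ is independent of $(\Gamma^{(s)},I_s)$, and $\Phi(w_s)=m(\Gamma^{(s)},v)^{2j}$. Markov's inequality therefore gives
$$\sum_{s=0}^T\mathbb E[P(\Gamma^{(s)})I_s]=O(T^24^{-j}).\tag{B.2}$$
The query of task $s$ is independent of the past. So (B.2) implies
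$$\mathbb P(I_{s-1}=1,\ \mathcal A_s^c)\le O(T^24^{-j})+d^{-k-2}.$$
Since $4^{-j}\le d^{-4(k+1)}$, summing over $s$ shows that $I_T=1$ with probability $1-o(1)$. By (B.2) again, $\max_sP(\Gamma^{(s)})=o(1)$ with probability $1-o(1)$. Lemma 9 completes the proof. ∎

## C Feature Extraction and the MLP Layer

From now on, $\lambda=\gamma=1/\rho$ with $\rho=(\log d)^{\deg(\sigma_*)}$.

**Lemma 13.** *There is a function $\phi$, holomorphic and uniformly bounded on a disc about $0$ of fixed radius, such that*
$$\phi(u)=\phi(0)+c_du^p+O(|u|^{p+1}),\qquad1/|c_d|=\tilde O(1).$$
*It is even if $p=2$. For a masked head, fixed $\beta$, fixed $q$ with $\|q\|\le2$, and $N\le\mathrm{poly}(d)$, w.h.p.*
$$g=\phi(u)+\tilde O(N^{-1/2}),\qquad\|h-\phi'(u)\beta\|=\tilde O(\sqrt{d/N}),\qquad u=\langle\beta,q\rangle/\rho.$$

*Proof.* Let $z\sim\mathcal N(0,1)$, $y=\sigma_*(z)+\zeta$ and $\bar y=y\,\mathbb I(|y|\le\rho)$. Then $\bar y=y$ except with probability $d^{-\omega(1)}$. Define
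$$D(u)=\mathbb E[e^{\bar y/\rho}e^{uz-u^2/2}],\qquad M(u)=\mathbb E[\bar ye^{\bar y/\rho}e^{uz-u^2/2}],\qquad\phi=M/D.$$
Both $M$ and $D$ are entire and uniformly bounded on the unit disc, and $D(0)\ge e^{-1}$. So $\phi$ is uniformly bounded on a smaller fixed disc. Both are even when $\sigma_*$ is even.

Let $j_*$ be the least $j$ in Lemma 3. The noise is independent, so $\mathbb E[y^j\mathrm{He}_p(z)]$ vanishes for $j<j_*$ and is nonzero for $j=j_*$. Expanding $e^{\bar y/\rho}$ gives
$$|M^{(p)}(0)|=\big|\mathbb E[\bar ye^{\bar y/\rho}\mathrm{He}_p(z)]\big|\asymp\rho^{1-j_*},\qquad D^{(p)}(0)=O(\rho^{-j_*}).$$
Hence
$$c_d=\frac{M^{(p)}(0)D(0)-M(0)D^{(p)}(0)}{p!\,D(0)^2}\quad\text{satisfies}\quad|c_d|\asymp\rho^{1-j_*}.$$

Put $q'=q/\rho$. With truncated labels, $g$ is a ratio of two sample means. Their expectations are $e^{\|q'\|^2/2}M(u)$ and $e^{\|q'\|^2/2}D(u)$. Also, $h=\nabla_{q'}g$ is given by the quotient rule.

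Truncate the coordinates of $x_i$, and $\langle x_i,q\rangle$, at $\log d$. This changes expectations by $d^{-\omega(1)}$. It makes the summands and the coordinates of their $q'$-gradients $\tilde O(1)$, and it keeps the denominator of order one. Hoeffding's inequality now gives both estimates. ∎

**Proof of Proposition 8.** Write $\Gamma=\pm I+E$. Both $\mathbb E\|Ex\|^2/d$ and $\mathbb E\langle\beta,Ex\rangle^2$ are at most $\varepsilon_1^2$. So, except with probability $2\varepsilon_1+o(1)$, either head has
$$\|q\|\le2,\qquad\sqrt d\,\langle\beta,q\rangle=\pm z+O(\sqrt{\varepsilon_1})(1+|z|),\qquad\pm\langle x,q\rangle\ge\sqrt d/2.$$
In the unmasked case the sign is negative. The query's own weight is then $e^{-\tilde\Omega(\sqrt d)}$ w.h.p., so the estimate for $g$ in Lemma 13 still holds.

Define $\hat g=(g-\phi(0))(\pm\rho\sqrt d)^p/c_d$, and take $C$ large. By Lemma 13, for any $\varepsilon_2>0$ we can choose $\varepsilon_1$ so that, for large $d$,
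$$\mathbb P(|\hat g-z^p|>\varepsilon_2)\le\varepsilon_2.\tag{C.1}$$
By Lemma 3, $\sigma_*(z)$ is a polynomial in $z^p$. Cutting it off gives a compactly supported Lipschitz function $F$ with $\mathbb E(F(z^p)-\sigma_*(z))^2\le\varepsilon/8$. For small $\varepsilon_2$, the predictor $F(\hat g)$ has risk at most $\varepsilon/4$.

The learner need not know $\phi(0)$ or $c_d$. It takes two prompts, with attention outputs $g'$ and $g''$, and uses $\tilde g=(g-g')/(g''-g')$. By (C.1), with probability $0.999$ the corresponding values $\hat g',\hat g''$ are bounded and separated by constants. On this event, $F(\hat g)$ is a function of $\tilde g$ whose support and Lipschitz constant are bounded independently of $d$. Its piecewise linear interpolant on a fixed finite grid therefore has risk at most $\varepsilon/2$.

Run least squares over the piecewise linear functions on this grid that vanish outside it and are bounded by $\|F\|_\infty$. These are ReLU networks of constant width. The empirical loss is a quadratic in finitely many bounded parameters, and its coefficients are sample means of variables with bounded variance. By Chebyshev's inequality, $O(1)$ tasks make it uniformly accurate to within $\varepsilon/4$ with probability $0.999$. The minimizer then has $\mathcal R\le\varepsilon$. ∎

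## D Optimizing the Attention Matrix

### D.1 Estimates Near the Initialization

With probability $1-o(1)$,
$$\|\Gamma_0\|_2\le3,\qquad\|\Gamma_0\|_F^2=(1+o(1))d,\qquad|\operatorname{tr}\Gamma_0|+|\operatorname{tr}(\Gamma_0\Gamma_0^\top\Gamma_0)|\le\log d.\tag{D.1}$$
For the traces, note that $\Gamma_0$ has the same law as $O\Gamma_0$ for an independent Haar orthogonal $O$, and $\mathbb E(\operatorname{tr}OA)^2=\|A\|_F^2/d$. We condition on (D.1).

Suppose $\|\Gamma-\Gamma_0\|_2\le(\log d)^{-1/2}$. Put
$$\bar m=\operatorname{tr}\Gamma/d,\qquad S=\|\Gamma\hat x\|^2,\qquad\bar S=\|\Gamma\|_F^2/d=1+o(1).$$
The following estimates hold uniformly, in every fixed $L^n$ norm and for every unit vector $u$:
$$\begin{gathered}\langle\hat x,\Gamma\hat x\rangle=\bar m+O(d^{-1/2}),\qquad S=\bar S+O(d^{-1/2}),\qquad1/S=O(1),\\ m=(1+o(1))\bar m+O(d^{-1/2}),\qquad\langle u,\hat q\rangle=O(d^{-1/2}).\end{gathered}\tag{D.2}$$
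The first two are concentration on the sphere. For the third, a constant fraction of the singular values of $\Gamma$ exceed $1/2$, so $4S$ dominates a Beta variable whose first parameter is $\Omega(d)$. The last two follow by Hölder's inequality.

### D.2 The Unmasked Head

**Proof of Part 3 of Theorem 1.** *Upper bound.* Take $N_0=1$, $a_0=0$, $\eta_0=4\rho\sqrt d$ and $\psi_0(g)=g+1+\tau^2/2$. Then
$$g=\pi_1y_1+1-\pi_1,\qquad h=\pi_1(1-\pi_1)(1-y_1)(x-x_1).$$
By (D.1) and (D.2), both scores tend to zero in every $L^n$. So $\pi_1\to1/2$, and likewise $\sqrt d/\|\Gamma_0x\|\to1$. By (3.1), $-\Gamma_1$ is the batch average of
$$G=c\,\Pi(x-x_1)x^\top.$$
Here $\Pi=I$ for the plain head and $\Pi=I-\hat q\hat q^\top$ for the normalized head. The scalar $c$ satisfies $c-c_0\to0$ in every $L^n$, where
$$c_0=\Big(\frac{1+y_1}2+1+\frac{\tau^2}2-y\Big)(1-y_1).$$
Given $\beta$, the labels $y$ and $y_1$ are independent and centered, with variance $1+\tau^2$. Hence $\mathbb Ec_0=1$. By rotation invariance,
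$$\mathbb E[c_0(x-x_1)x^\top]=d^{-1}\mathbb E[c_0\langle x-x_1,x\rangle]\,I=(1+O(d^{-1/2}))\,I.$$
For unit vectors $u,u'$, Hölder's inequality and (D.2) give, uniformly,
$$\mathbb E|(c-c_0)\langle u,x-x_1\rangle\langle x,u'\rangle|=o(1),\qquad\mathbb E|c\,\langle u,\hat q\rangle\langle\hat q,x-x_1\rangle\langle x,u'\rangle|=O(d^{-1/2}).$$
Thus $\|\mathbb EG-I\|_2=o(1)$. Since $\mathbb E\|G\|_F^2=O(d^2)$,
$$\mathbb E\|\Gamma_1+I\|_F^2=O(d^2/B_0)+o(d).$$
Take $B_0$ to be a large multiple of $d/\varepsilon_1^2$. Then $\|\Gamma_1+I\|_F\le\varepsilon_1\sqrt d$ with probability at least $0.996$, and Proposition 8 applies.

*Lower bound.* After $o(d)$ tasks, every iterate has the form $\Gamma=a\Gamma_0+\Delta$ with $\operatorname{rank}\Delta=o(d)$. Let $P$ project onto the column space of $\Delta$, and put $A=(I-P)\Gamma_0$. The decomposition $\Gamma\hat x=aA\hat x+P\Gamma\hat x$ is orthogonal, so
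$$|m(\Gamma,x)|\le\frac{|\langle\hat x,A\hat x\rangle|}{\|A\hat x\|}+\|P\hat x\|.$$
By (D.1), we have $\|A\|_2\le3$, $\|A\|_F^2=(1+o(1))d$ and $\operatorname{tr}A=o(d)$. Both terms therefore tend to zero in probability, uniformly over $a$ and $\Delta$. Lemma 9 applies. ∎

### D.3 The Normalized Masked Head

Assume $k\ge2$. Let $\ell=2$ if $k$ is even and $\ell=3$ if $k$ is odd. Put $H_2(m)=m$ and $H_3(m)=m^2+1/d$.

**Lemma 14.** *There is a polynomial $P$, even when $k$ is even, with $|P'(\theta)|=O(d^{k/2})(|\theta|+d^{-1/2})^{\ell-1}$, such that*
$$G:=\nabla_\Gamma[yP(\theta)]=\frac{yP'(\theta)(\beta-\theta\hat q)\hat x^\top}{\sqrt S}\quad\text{has mean}\quad\bar G=\mathbb E\,\frac{H_\ell(m)(\hat x-m\hat q)\hat x^\top}{\sqrt S}.$$

*Proof.* Consider the Gegenbauer polynomials $Q_1(u)=u$, $Q_2(u)=u^2-1/d$ and $Q_3(u)=u^3-3u/(d+2)$. The Funk–Hecke formula gives $\mathbb E[yQ_i(\theta)\mid\hat x]=\Lambda_iQ_i(m)$, where
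$$\Lambda_i=\frac{\mathbb E[\sigma_*(R_dU_d)Q_i(U_d)]}{Q_i(1)}=\frac{\mathbb ER_d^i}{d(d+2)\cdots(d+2i-2)}\;\mathbb E\,\sigma_*^{(i)}(R_{d+i}U_{d+2i}).$$
The second equality uses Rodrigues' formula, $i$ integrations by parts, and weighting of the $\chi_d$ law by $R_d^i$.

Let $X=R_{d+i}U_{d+2i}$, and write $(a)_n$ for the rising factorial. The variable $X$ is symmetric, and $\mathbb EX^{2n}=(2n-1)!!\,(\frac{d+i}2)_n/(\frac d2+i)_n$. By the Chu–Vandermonde identity,
$$\mathbb E\,\mathrm{He}_{2n}(X)=(2n-1)!!\sum_{l=0}^n(-1)^{n-l}\binom nl\frac{(\frac{d+i}2)_l}{(\frac d2+i)_l}=(-1)^n(2n-1)!!\,\frac{(\frac i2)_n}{(\frac d2+i)_n}.$$
This has exact order $d^{-n}$. If $i\le k$ has the parity of $k$, the term $\mathrm{He}_{k-i}$ of $\sigma_*^{(i)}$ dominates. Hence $|\Lambda_i|\asymp d^{-i/2}d^{-(k-i)/2}=d^{-k/2}$, in line with Joshi et al. (2025).

Take
$$P=\frac{Q_2}{2\Lambda_2}\quad(k\text{ even}),\qquad P=\frac{Q_3}{3\Lambda_3}+\Big(\frac1d+\frac1{d+2}\Big)\frac{Q_1}{\Lambda_1}\quad(k\text{ odd}).$$
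Then $\mathbb E[yP(\theta)\mid\hat x]$ is a polynomial in $m$ with derivative $H_\ell(m)$. Differentiating in $\Gamma$ proves the lemma. ∎

**Lemma 15.** *Suppose $\|\Gamma-\Gamma_0\|_2\le(\log d)^{-1/2}$. For any $a$ and $\eta$, one step of Algorithm 1 on $\tilde O(d^k)$ tasks of polynomial length can produce $a\Gamma+\eta(\bar G+E)$, where w.h.p.*
$$\|E\|_2+|\operatorname{tr}E|\le d^{-\ell/2}\log^{-3}d.$$

*Proof.* Except with probability $d^{-\omega(1)}$, a task satisfies
$$|y|\le\rho,\qquad S\ge1/2,\qquad|\theta|,\ |\langle\beta,\hat x\rangle|\le d^{-1/2}\log d.\tag{D.3}$$

We first realize $G$ with the model. By Lemma 13, $\phi(u)=\chi(u^p)$ for a function $\chi$ that is holomorphic and bounded on a fixed disc, with $\chi'(0)=c_d$. So $\chi$ has a holomorphic inverse on a disc of radius $\Omega(c_d^2)$ about $\phi(0)$.

If $p=2$, then $k$ is even and so is $P$. In all cases, therefore, $P(\rho u)=\tilde P(u^p)$ for a polynomial $\tilde P$. Choose $\psi=\epsilon\,\tilde P\circ\chi^{-1}$ on the real points of the disc of half that radius, and extend it arbitrarily. On (D.3),
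$$\psi(\phi(\theta/\rho))=\epsilon P(\theta),\qquad\rho^{-1}\psi'(\phi(\theta/\rho))\,\phi'(\theta/\rho)=\epsilon P'(\theta).$$
By Cauchy's estimates, $\psi/\epsilon$ and its first two derivatives are at most $\mathrm{poly}(d)$ on that interval. Take $N$ and $1/\epsilon$ to be large powers of $d$. By (3.1) and Lemma 13, w.h.p. every task in the batch satisfies
$$\big\|\epsilon^{-1}(y-\psi(g))\psi'(g)\nabla_\Gamma g-G\big\|_2\le d^{-4}.$$
We use the step size $\eta/\epsilon$.

It remains to control the batch average of $G$. Restricting $G$ to (D.3) changes its mean by $d^{-\omega(1)}$. With $L=\tilde O(d^{(k-\ell+1)/2})$, the restricted matrix satisfies
$$\|G\|_2\le L,\qquad|\operatorname{tr}G|=\tilde O(L/\sqrt d),\qquad\mathbb E\,GG^\top\preceq\frac{L^2}dI,\qquad\mathbb E\,G^\top G\preceq\frac{L^2}dI.$$
For batch size $B\ge d$, the matrix Bernstein inequality (Tropp, 2012) bounds the operator-norm deviation by $\tilde O(L/\sqrt{dB}+L/B)=\tilde O(L/\sqrt{dB})$ w.h.p. Hoeffding's inequality gives the same bound for the trace. Take $B=\lceil d^k\log^{C'}d\rceil$ with $C'$ large. ∎

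**Proof of Part 2 of Theorem 1.** Let $\varrho=|\bar m|+d^{-1/2}$. Apply Lemma 15 with $a=1$ and $\eta=d\varrho^{2-\ell}$ until $|\bar m|\ge1/\log d$. Since $\eta\le d^{\ell/2}$, the error per step is at most $\log^{-3}d$, both in operator norm and in trace.

We maintain inductively that $\|\Gamma-\Gamma_0\|_2\le(\log d)^{-1/2}$. Under this hypothesis, (D.2) and Hölder's inequality give
$$\|\bar G\|_2=O(\varrho^{\ell-1}/d),\qquad\operatorname{tr}\bar G=\mathbb E\big[H_\ell(m)(1-m^2)S^{-1/2}\big].\tag{D.4}$$

*Odd $k$.* By (D.2), $\operatorname{tr}\bar G\asymp\varrho^2$. Each step therefore increases $\bar m$ by $\Theta(\varrho)$. Initially $|\bar m|\le d^{-1}\log d$. So after one step $\bar m$ is positive and of order $d^{-1/2}$. Each later step multiplies it by a factor between two constants larger than one.

*Even $k$.* Put $A=\langle\hat x,\Gamma\hat x\rangle$, so that $\operatorname{tr}\bar G=\mathbb E[A/S]+O(\varrho^3)$. In $L^2$,
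$$1/S=1/\bar S-(S-\bar S)/\bar S^2+O(1/d).$$
By (D.1) and the induction hypothesis,
$$\operatorname{Cov}(A,S)=\frac{2\big(\operatorname{tr}(\Gamma\Gamma^\top\Gamma)-d\,\bar m\bar S\big)}{d(d+2)}=o(1/d).$$
Writing $\mathbb E[A/S]=\bar m\,\mathbb E[1/S]+\operatorname{Cov}(A,1/S)$, we get $\operatorname{tr}\bar G=(1+o(1))\bar m+o(1/d)$. Hence, uniformly over the steps,
$$\operatorname{tr}\Gamma_{t+1}=(2+o(1))\operatorname{tr}\Gamma_t+o(1).$$
Since $\operatorname{tr}\Gamma_0\sim\mathcal N(0,1)$, it dominates the additive error with probability $1-o(1)$. Each step then multiplies $|\bar m|$ by a factor in $[3/2,3]$.

In both cases the loop stops after $O(\log d)$ steps, with $|\bar m|\asymp1/\log d$. By (D.4), the total movement in operator norm is at most $\sum_t(O(\varrho_t)+\log^{-3}d)=O(1/\log d)$. This closes the induction.

At the stopping time, (D.2) gives $m/\bar m\to1$, $m\to0$ and $1/S\to1$ in every $L^n$. By Hölder's inequality,
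$$\big\|d\,\bar m^{1-\ell}\bar G-I\big\|_2=o(1).$$
Apply Lemma 15 once more, with $a=0$ and $\eta=d|\bar m|^{1-\ell}$. The result is within $o(1)$ of $I$ or $-I$ in operator norm. The run has used $\tilde O(d^k)$ tasks, and Proposition 8 completes the proof. ∎
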